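# The Price of Ignoring the Objective in Bayesian Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Objective-based active learning, such as learning by the mean objective cost of uncertainty (MOCU), spends labels only on the uncertainty that affects the final decision. We determine how much this can save. Bayesian Active Learning by Disagreement (BALD) neither knows the objective nor plans ahead. We prove that after $T$ queries its risk exceeds that of the best adaptive $n$-query policy by at most $\sqrt{8n\ln m/T}$, where $m$ is the number of models. This holds for all losses in $[0,1]$ simultaneously, with no condition on the prior or the noise level. Over a wide range of budgets, no policy that ignores the objective has a worst-case gap smaller by more than a constant factor. The batch version of BALD reaches any fixed gap in $r$ rounds with batches of size $nm^{1/r}$, up to logarithmic factors, and this is also optimal. In contrast, Soft MOCU can need exponentially more labels than necessary for its own objective. Softening MOCU by entropy removes this failure.

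## 1 INTRODUCTION

A Bayesian active learner must decide which uncertainty deserves its labels. One family of methods maximizes the information gained about the model (Lindley, 1956). It includes BALD (Houlsby et al., 2011) and its batch version BatchBALD (Kirsch et al., 2019). Another family targets the loss of the final decision. It includes expected loss reduction (Roy and McCallum, 2001), MOCU (Yoon et al., 2013), and recent loss-driven methods (Huang et al., 2026).

Zhao et al. (2021) argue for the second family, because much of the model uncertainty may be irrelevant to classification. They show that one-step MOCU reduction can stall, and they prove that a smoothed criterion, Soft MOCU, converges to the optimal classifier. Convergence does not settle the question that motivates their method: how many labels can be saved by knowing the objective, even with unlimited planning?

Existing comparisons with the optimal policy fix one objective, and most restrict the noise. Greedy rules are near-optimal for noiseless identification (Dasgupta, 2004) and equivalence class determination (Golovin et al., 2010). Chen et al. (2015) bound the information collected by greedy information maximization, with a constant that depends on a separability parameter. The guarantees of Chen et al. (2017) and Gan et al. (2021) are polylogarithmic in the number of models and the inverse error, but scale inversely with a noise margin or a separation parameter. Price and Zhou (2023) design a competitive algorithm for agnostic binary classification, and Mussmann (2026) analyzes myopic design for Gaussian linear regression. For noiseless observations and a known covering goal, Ghuge et al. (2021) show that a limit of $r$ rounds costs a factor of about $m^{1/r}$.

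In this paper, we show that the data collected by BALD can be used to simulate any sufficiently short adaptive experiment. This gives one guarantee for all objectives and all noise models (Theorem 1). A matching lower bound (Theorem 3) shows that, at additive error $\varepsilon$, knowledge of the objective is worth a worst-case factor of $\Theta(\varepsilon^{-2}\ln m)$ in labels, for $\varepsilon$ between $m^{-1/4}$ and a small constant. We also prove that BatchBALD attains the optimal trade-off between rounds and labels, up to factors polynomial in $\ln m$ and $1/\varepsilon$, under arbitrary noise and without knowing the objective (Theorems 2 and 4). Finally, we obtain a strictly concave approximation of MOCU that is competitive with the optimal policy (Corollary 1), which Soft MOCU is not (Proposition 1).

## 2 BACKGROUND

We first describe the objectives and policies, and then the sense in which one policy can replace another.

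### 2.1 Objectives and MOCU

The pool $\mathcal X$ and the label set $\mathcal Y$ are finite. A model $\theta\in\Theta$ is drawn from a prior $\pi_0$. A query of $x$ returns a label with law $p_\theta(\cdot|x)$. As in Zhao et al. (2021), candidates may be queried repeatedly, and labels are independent given $\theta$. Whenever $m$ appears, $\Theta$ is finite and $m=|\Theta|\ge2$. Otherwise the prior is arbitrary.

An *objective* is a finite set of actions with a loss $\ell(\theta,a)\in[0,1]$. Its Bayes risk under a distribution $\pi$ is
$$\mathcal R_\ell(\pi)=\min_a\mathbb E_{\theta\sim\pi}\,\ell(\theta,a).$$
MOCU, written $\mathcal M(\pi)$, is the case in which $a$ is a classifier and $\ell(\theta,a)$ is its test error minus that of the optimal classifier for $\theta$.

### 2.2 Pool-based Bayesian Active Learning

A policy chooses each query from the earlier observations. Its risk is the expected Bayes risk of its final posterior. Let $\mathrm{OPT}_n(\ell)$ be the smallest risk of an $n$-query policy. The minimizing policy may depend on $\ell$ and can be taken deterministic.

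Write $I_\pi$ for mutual information when $\theta\sim\pi$, and $y_B$ for fresh labels of a multiset $B$ of candidates. BatchBALD runs for $r$ rounds with batch size $b$, and so uses $T=rb$ labels. Let $D_j$ and $\pi_j$ be the data and posterior after round $j$. The batch $B_j$ is built from the empty set by adding, $b$ times, a maximizer of
$$x\mapsto I_{\pi_{j-1}}(\theta;y_x\mid y_B),$$
where $B$ is the part already chosen. The labels are then observed together. BALD is the case $b=1$.

Put $g_j=I_{\pi_{j-1}}(\theta;y_{B_j})$. By the chain rule, the total information collected is
$$I_T:=I(\theta;D_r)=\sum_{j=1}^r\mathbb E\,g_j, \tag{1}$$
and $I_T\le\ln m$ for finite $\Theta$. We also use
$$J_n(\pi)=\max_{|B|=n}I_\pi(\theta;y_B),$$
the most information that $n$ *non-adaptive* queries can give.

### 2.3 Simulating One Policy with Another

Let $h^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. We use the standard inequalities $\mathrm{TV}\le h$ and $h^2\le\mathrm{KL}$.

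A deterministic $n$-query policy $A$ produces a transcript $z=(y_1,\dots,y_n)$, and its query $x_t$ is a function of $y_1,\dots,y_{t-1}$. Let $P_\theta$ be the law of this transcript under $\theta$. A learner with data $D$ *$\delta$-simulates* $A$ if there is a law $Q_D$ on transcripts, depending on the data but not on $\theta$, such that
$$\mathbb E\,h^2(P_\theta,Q_D)\le\delta .$$
The expectation is over $\theta\sim\pi_0$ and $D$. This is a prior-averaged form of the comparison of experiments of Blackwell (1953) and Le Cam (1964).

## 3 METHODS

We first show that the smoothing in Soft MOCU does not give label efficiency. We then bound what an adaptive policy can reveal, and apply the bound to BALD and BatchBALD.

### 3.1 Analysis of Soft-MOCU-based Active Learning

Let $\bar p$ be the posterior predictive distribution. Soft MOCU replaces the term $\max_y\bar p(y|x)$ in MOCU by $k^{-1}\ln\sum_ye^{k\bar p(y|x)}$. It queries the candidate with the largest expected one-step decrease.

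For labels $\pm1$, write $f_\theta(x)=\mathbb E[y|x,\theta]$ and $\bar f=\mathbb E_\pi f_\theta$. A query of $x$ with $|\bar f(x)|<1$ gives the posterior $\pi'(\theta)=\pi(\theta)(1+yf_\theta(x))/(1+y\bar f(x))$. Hence
$$\mathbb E\,\pi'(\theta)^2=\pi(\theta)^2\Big[1+\frac{(f_\theta(x)-\bar f(x))^2}{1-\bar f(x)^2}\Big]. \tag{2}$$
For $x,\theta\in\{0,1\}^d$, let $\chi_x(\theta)=(-1)^{x\cdot\theta}$.

**Proposition 1** *Let $k>0$, $\alpha=\min\{1/2,1/k\}$ and $m=2^d\ge8$. There is a binary classification problem with $m$ models in which $n$ queries suffice for expected MOCU at most $me^{-n\alpha^2/8}$, while Soft MOCU has expected MOCU at least $\alpha/8$ after $m/2$ queries.*

**Proof.** Let $\theta$ be uniform on $\{0,1\}^d$. The test distribution is uniform on the candidates $x\in\{0,1\}^d$, where $f_\theta(x)=\alpha\chi_x(\theta)$. For each model $i$, the pool also contains a candidate of test weight zero whose noiseless label tells whether $\theta=i$.

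Take $n$ uniformly random queries $x_t\in\{0,1\}^d$ and maximize $\sum_ty_t\chi_{x_t}(\cdot)$. By Hoeffding's inequality and a union bound, this identifies $\theta$ except with probability $me^{-n\alpha^2/8}$.

The Soft MOCU score of a query is the expected increase in $\mathbb E_xS(\bar f(x))$, where $S(u)=k^{-1}\ln\cosh(ku/2)$. On $[-\alpha,\alpha]$ we have $3k/16\le S''\le k/4$. The score therefore lies between $3kV/32$ and $kV/8$, where $V$ is the mean squared change in $\bar f$. Orthogonality of the characters gives
$$V=\alpha^2\Big(\mathbb E\sum_\theta\pi'(\theta)^2-\sum_\theta\pi(\theta)^2\Big).$$

Suppose the posterior is uniform on $s\ge2$ models. Asking about one surviving model gives $V=\alpha^2/s$. By (2), any $x\in\{0,1\}^d$ gives $V\le\alpha^4/s\le\alpha^2/(4s)$. So Soft MOCU tests the models one at a time.

With probability $1/2$, the first $m/2$ answers are negative. Then $s\ge4$, and
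$$\mathcal M=\tfrac12(\alpha-\mathbb E_x|\bar f(x)|)\ge\tfrac12(\alpha-\alpha/\sqrt s)\ge\alpha/4.\qquad\square$$

### 3.2 What an Adaptive Policy Can Reveal

**Lemma 1** *Suppose a learner $\delta$-simulates every deterministic $n$-query policy. Then for every objective $\ell$, its risk $R$ satisfies*
$$R\le\mathrm{OPT}_n(\ell)+\sqrt\delta\qquad\text{and}\qquad\sqrt R\le\sqrt{\mathrm{OPT}_n(\ell)}+\sqrt\delta. \tag{3}$$

**Proof.** Take an optimal policy with decision rule $a(z)$. The learner could draw $z\sim Q_D$ and take action $a(z)$. Thus
$$R\le\mathbb E\sum_z\ell(\theta,a(z))Q_D(z),\qquad \mathrm{OPT}_n(\ell)=\mathbb E\sum_z\ell(\theta,a(z))P_\theta(z).$$
The first claim follows from $\mathrm{TV}\le h$ and Jensen's inequality. The second is the $L^2$ triangle inequality for $\sqrt{\ell Q_D}$ and $\sqrt{\ell P_\theta}$, together with $\ell\le1$. □

**Lemma 2** *Let $U$ and $V$ be laws on $\mathcal Y^n$, specified by conditional laws $u_t$ and $v_t$ of $y_t$ given the earlier labels. Put $h_t^2=h^2(u_t,v_t)$. For every stopping time $\sigma\in\{0,\dots,n\}$,*
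$$h^2(U,V)\le8\,\mathbb E_U\sum_{t\le\sigma}h_t^2+8\,U(\sigma<n), \tag{4}$$
$$U(\sigma<n)\le2\,V(\sigma<n)+16\,\mathbb E_U\sum_{t\le\sigma}h_t^2. \tag{5}$$

For $\sigma=n$, inequality (4) is the known subadditivity of the Hellinger distance (Jayram, 2009; Foster et al., 2024). We give a short proof that includes the stopping time.

**Proof.** Under $U$, let $\xi_t=\sqrt{v_t(y_t)/u_t(y_t)}$ and $\rho_t=\xi_1\cdots\xi_t$, with $\rho_0=1$. Given the past, $\mathbb E\xi_t=1-h_t^2/2$ and $\mathbb E(\xi_t-1)^2\le h_t^2$. Also $h^2(U,V)=2\,\mathbb E_U(1-\rho_n)$.

Let $F(\rho)=4/(1+\rho)-2$ for $\rho\ge0$. Then $F(1)=0$, $|F|\le2$ and $F(\rho)\ge1-\rho$. Moreover,
$$F(\rho\xi)-F(\rho)=-\frac{4\rho(\xi-1)}{(1+\rho)^2}+\frac{4\rho^2(\xi-1)^2}{(1+\rho)^2(1+\rho\xi)}.$$
With $\rho=\rho_{t-1}$, the conditional mean of this increment is at most $(2\rho+4\rho^2)h_t^2/(1+\rho)^2\le4h_t^2$. Hence $\mathbb E_UF(\rho_\sigma)\le4\,\mathbb E_U\sum_{t\le\sigma}h_t^2$. Since $F(\rho_n)\le F(\rho_\sigma)+4\cdot\mathbb 1\{\sigma<n\}$, we obtain (4).

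Let $V'$ use $v_t$ for $t\le\sigma$ and $u_t$ afterwards. Then $V'(\sigma<n)=V(\sigma<n)$. Applying (4) with the constant stopping time $n$ gives $h^2(U,V')\le8\,\mathbb E_U\sum_{t\le\sigma}h_t^2$. Every event $E$ satisfies $\sqrt{U(E)}\le\sqrt{V'(E)}+h(U,V')$, and squaring proves (5). □

**Lemma 3** *For every distribution $\pi$ and every deterministic $n$-query policy $A$, there are laws $Q$ and $Q'$ on transcripts such that*
$$\mathbb E_{\theta\sim\pi}h^2(P_\theta,Q)\le8nJ_1(\pi), \tag{6}$$
$$\mathbb E_{\theta\sim\pi}h^2(P_\theta,Q')\le330\,J_n(\pi). \tag{7}$$

By (7), if every fixed batch is uninformative, then so is every adaptive policy of the same length. The proof feeds $A$ artificial labels that do not depend on $\theta$. This device appears in majority-vote adversaries for noiseless learning (Hegedüs, 1995) and in lower bounds for interactive decision making (Foster et al., 2021). For (7), the artificial labels come from a median of the models.

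**Proof.** Let $Q$ be the law of the transcript when each query is answered from the fixed distribution $\bar p(\cdot|x)=\mathbb E_\pi p_\theta(\cdot|x)$. For each $x$,
$$\mathbb E_\pi h^2\big(p_\theta(\cdot|x),\bar p(\cdot|x)\big)\le I_\pi(\theta;y_x)\le J_1(\pi).$$
Apply (4) with $U=Q$, $V=P_\theta$ and $\sigma=n$. The law of the queries under $Q$ does not depend on $\theta$, so averaging over $\theta$ gives (6).

For (7), consider the unit vectors $v_\theta(x)=(\sqrt{p_\theta(y|x)})_y$. Let $u(x)$ be their coordinatewise median under $\pi$. Define $q(\cdot|x)$ by taking $\sqrt{q(\cdot|x)}$ to be a nonnegative unit vector closest to $u(x)$. The triangle inequality gives
$$h\big(p_\theta(\cdot|x),q(\cdot|x)\big)\le2\|v_\theta(x)-u(x)\|.$$

Fix a batch $B=(x_1,\dots,x_n)$, and let $\theta'\sim\pi$ be independent of $\theta$. Put
$$C_\theta=\sum_th^2\big(p_\theta(\cdot|x_t),q(\cdot|x_t)\big),$$
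$$W_\theta=\sum_t\|v_\theta(x_t)-u(x_t)\|^2,\qquad S_{\theta\theta'}=\sum_t\|v_\theta(x_t)-v_{\theta'}(x_t)\|^2.$$
Then $C_\theta\le4W_\theta$.

Fix $\theta$. In each coordinate $(t,y)$, the median lies weakly between $v_\theta$ and $v_{\theta'}$ with probability at least $1/2$. Let $W'$ be the part of $W_\theta$ contributed by the coordinates where this happens. Then $W'\le\min\{W_\theta,S_{\theta\theta'}\}$ and $\mathbb E_{\theta'}W'\ge W_\theta/2$. When $W_\theta>0$, concavity gives $\min\{1,W'\}\ge(W'/W_\theta)\min\{1,W_\theta\}$. Therefore
$$\mathbb E_{\theta'}\min\{1,S_{\theta\theta'}\}\ge\tfrac12\min\{1,W_\theta\}\ge\tfrac18\min\{1,C_\theta\}. \tag{8}$$

Let $P^B_\theta$ be the product law of $y_B$, and let $\bar P^B=\mathbb E_\pi P_\theta^B$. The affinity $1-h^2/2$ is multiplicative over products, so
$$h^2(P^B_\theta,P^B_{\theta'})\ge2\big(1-e^{-S_{\theta\theta'}/2}\big)\ge0.78\min\{1,S_{\theta\theta'}\}.$$
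The mean of the left side is twice the variance of the random vector $\sqrt{P^B_\theta}$. It is therefore at most $2\,\mathbb E_\pi h^2(P^B_\theta,\bar P^B)\le2J_n(\pi)$. With (8), every batch satisfies
$$\mathbb E_\pi\min\{1,C_\theta\}\le\frac{16}{0.78}J_n(\pi). \tag{9}$$

Now let $Q'$ be the law of the transcript when queries are answered from $q$. Apply (4) with $U=Q'$ and $V=P_\theta$, taking $\sigma$ to be the largest $t\le n$ with $\sum_{s\le t}h_s^2\le1$. This is a stopping time because $h_{t+1}$ is determined by the first $t$ labels. We obtain
$$h^2(P_\theta,Q')\le16\,\mathbb E_{Q'}\min\{1,C_\theta\},$$
where $C_\theta$ is evaluated on the queries made by $A$. Their law under $Q'$ does not depend on $\theta$. Averaging over $\theta$ and using (9) proves (7), since $256/0.78<330$. □

**Lemma 4** *In round $j$ of BatchBALD, every candidate $x$ satisfies $I_{\pi_{j-1}}(\theta;y_x\mid y_{B_j})\le g_j/b$. Consequently, $J_n(\pi_{j-1})\le(1+n/b)g_j$.*

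This uses only the diminishing returns of mutual information over fixed batches (Krause and Guestrin, 2005).

**Proof.** Conditional independence gives $I(\theta;y_x\mid y_B)=H(y_x\mid y_B)-H(y_x\mid\theta)$, which cannot increase as $B$ grows. Each of the $b$ greedy increments is thus at least $I(\theta;y_x\mid y_{B_j})$, and they sum to $g_j$. Appending any $n$ queries to $B_j$ adds at most $ng_j/b$, which gives the second claim. □

### 3.3 A Guarantee for All Objectives

**Theorem 1** *For every prior, every likelihood and all $n,T\ge1$, BALD with $T$ labels $\delta$-simulates every deterministic $n$-query policy, where*
$$\delta=\frac{8nI_T}{T}.$$
*BatchBALD with batch size $b$ and $T=rb$ labels does so with $\delta=330(n+b)I_T/T$. In both cases, (3) holds for every objective.*

**Proof.** By (1), some round $j$ has $\mathbb Eg_j\le I_T/r$. Given $D_{j-1}$, the model has law $\pi_{j-1}$. Apply Lemma 3 to this law, and take the resulting distribution as $Q_D$.

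For BALD, $r=T$ and $J_1(\pi_{j-1})=g_j$, so (6) gives $\delta=8nI_T/T$. For general $b$, (7) and Lemma 4 give $\delta=330(1+n/b)I_T/r$. Lemma 1 completes the proof. □

For example, if some policy reaches expected MOCU $\varepsilon$ with $n$ labels, then BALD reaches $4\varepsilon$ with $\lceil8n\ln m/\varepsilon\rceil$ labels. It needs no knowledge of $n$, $\varepsilon$ or the test distribution. Batches as large as $n$ change only the constant. There is no conflict with the bad examples for information gain in Golovin et al. (2010), which require the decision to be known with certainty.

Theorem 1 also holds when each candidate has a single label that can be read only once, with $n,T\le|\mathcal X|$. Run $A$ on the same labels as the learner and condition on $D_{j-1}$. A candidate already read then has the same deterministic label under every model. The proof of Lemma 3 uses only the batches that $A$ produces, which contain no repeats, and Lemma 4 bounds their information. Lemma 1 applies with $P_\theta$ replaced by the law of the transcript given $\theta$ and $D_{j-1}$.

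The same argument gives a softened MOCU that is nearly optimal for one step and competitive in the long run.

**Corollary 1** *Let $\Theta$ be finite, and choose each query to maximize the expected decrease of the strictly concave function $\mathcal M(\pi)+H(\pi)/k$, where $H$ is Shannon entropy. Each query is within $\ln|\mathcal Y|/k$ of the best one-step MOCU reduction. After $T$ queries, (3) holds for every $n$ and every objective, with $\delta=8n(k+\ln m)/T$.*

**Proof.** The score of $x$ is its expected MOCU reduction plus $I_\pi(\theta;y_x)/k$. The second term lies in $[0,\ln|\mathcal Y|/k]$, which proves the first claim.

The MOCU reduction is nonnegative by concavity, so the chosen score is at least $J_1(\pi)/k$. The expected scores telescope to at most $1+(\ln m)/k$. Hence some $t<T$ has $\mathbb EJ_1(\pi_t)\le(k+\ln m)/T$. Apply (6) to $\pi_t$, and then Lemma 1. □

### 3.4 Learning in Few Rounds

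The bound of Theorem 1 is useful only when the number of rounds exceeds $I_T$. The next result covers every number of rounds.

**Theorem 2** *Let $\Theta$ be finite, $r\ge1$ and $0<\delta\le1$. If*
$$b\ge\frac{20000\,r^2\ln m}{\delta^2}\Big(\frac{24m}{\delta}\Big)^{1/r}n,$$
*then BatchBALD with $r$ rounds $\delta$-simulates every deterministic $n$-query policy. Hence (3) holds for every objective.*

The idea is that a batch makes the predictions accurate along any path of queries that was reasonably likely before the batch. If the true path of $A$ is much less likely than that, then learning its beginning greatly increases the posterior weight of the true model. This cannot happen in every round.

**Proof.** Put $K=(24m/\delta)^{1/r}$ and $L=48rK/\delta$, and fix a policy $A$. Let $\bar p_j$ be the predictive distribution after round $j$. Let $Q_j$ be the law of the transcript of $A$ when its queries are answered from $\bar p_j$, and let $\bar Q_j=\mathbb E[Q_j\mid D_{j-1}]$.

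Define $e_j(x)=h^2(p_\theta(\cdot|x),\bar p_j(\cdot|x))$. Lemma 4 and $h^2\le\mathrm{KL}$ give
$$\mathbb E[e_j(x)\mid D_{j-1}]\le g_j/b\qquad\text{for every }x. \tag{10}$$
For a transcript $z$, let $\sigma_j$ be the first $t$ with
$$P_\theta(z_{1:t})>L\,\bar Q_j(z_{1:t}),$$
and let $\sigma_j=n$ if there is none. This stopping rule is determined by $\theta$ and $D_{j-1}$.

*Accuracy before stopping.* If $t\le\sigma_j$, the prefix that determines $x_t$ is at most $L$ times as likely under $P_\theta$ as under $\bar Q_j$. For $i\ge j$, the law $\bar Q_j$ is determined by $D_{i-1}$. Conditioning on $D_{i-1}$ and using (10), we obtain
$$\mathbb E\Big[\mathbb E_{P_\theta}\sum_{t\le\sigma_j}e_i(x_t)\Big]\le L\,\mathbb E\Big[\mathbb E_{\bar Q_j}\sum_{t\le n}e_i(x_t)\Big]\le\frac{Ln}{b}\,\mathbb Eg_i. \tag{11}$$

*Early stopping forces progress.* Let $G_j$ be the event $\pi_j(\theta)\le K\pi_{j-1}(\theta)$. Write $E_\vartheta$ for the set of transcripts with $\sigma_j<n$ when the model is $\vartheta$. Summing over the prefixes at which the rule stops gives $\bar Q_j(E_\vartheta)\le1/L$.

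Given $D_j$, the model has law $\pi_j$. Also, each $E_\vartheta$ is determined by $D_{j-1}$. Therefore
$$\mathbb E[\mathbb 1_{G_j}Q_j(E_\theta)]\le K\,\mathbb E\sum_\vartheta\pi_{j-1}(\vartheta)Q_j(E_\vartheta)=K\,\mathbb E\sum_\vartheta\pi_{j-1}(\vartheta)\bar Q_j(E_\vartheta)\le\frac KL.$$
Apply (5) with $U=P_\theta$ and $V=Q_j$, followed by (11) with $i=j$. This gives
$$\mathbb E[\mathbb 1_{G_j}P_\theta(\sigma_j<n)]\le\frac{2K}{L}+\frac{16Ln}{b}\,\mathbb Eg_j. \tag{12}$$

*Combining the rounds.* If no $G_j$ occurs, then $1\ge\pi_r(\theta)>K^r\pi_0(\theta)$. This has probability at most $mK^{-r}$. Let $\sigma=\max_j\sigma_j$, which is again a stopping time. Since $\sigma<n$ implies $\sigma_j<n$ for every $j$, (12) and (1) give
$$\mathbb E\,P_\theta(\sigma<n)\le mK^{-r}+\frac{2rK}{L}+\frac{16Ln\ln m}{b}.$$
Summing (11) over $j$ with $i=r$ gives
$$\mathbb E\Big[\mathbb E_{P_\theta}\sum_{t\le\sigma}e_r(x_t)\Big]\le\frac{rLn\ln m}{b}.$$
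Finally, (4) with $U=P_\theta$ and $V=Q_r$ yields
$$\mathbb E\,h^2(P_\theta,Q_r)\le8\Big(mK^{-r}+\frac{2rK}{L}+\frac{17rLn\ln m}{b}\Big).$$
Each term in parentheses is at most $\delta/24$. □

## 4 LOWER BOUNDS

We now show that the two guarantees cannot be improved substantially, whatever computation the learner is allowed.

### 4.1 The Value of Knowing the Objective

**Theorem 3** *Let $m=2^d$ and $n\ln m\le T\le n\sqrt m\,(\ln m)/200$. There is a problem with $m$ models and binary labels in which every $T$-query policy has, for some objective $\ell$, risk at least*
$$\mathrm{OPT}_n(\ell)+\frac1{28}\sqrt{\frac{n\ln m}{T}}.$$

Together with Theorem 1, this makes BALD minimax optimal in this range, up to a constant factor, among all policies that are not told the objective.

**Proof.** Let $\theta$ be uniform on $\{0,1\}^d$, with $\mathcal X=\{0,1\}^d$ and $f_\theta(x)=\gamma\chi_x(\theta)$, where $\gamma^2=\ln m/(12T)$. Thus $n\gamma^2\le1/12$. The objective $\ell_x$ is to guess $\chi_x(\theta)$, the optimal label of $x$, under the 0-1 loss.

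Fix a $T$-query policy, possibly randomized, and let $\pi_t$ be its posterior after $t$ queries. The bracket in (2) is at most $1+4\gamma^2/(1-\gamma^2)\le e^{6\gamma^2}$. Hence
$$\mathbb E\sum_\theta\pi_T(\theta)^2\le e^{6\gamma^2T}/m=m^{-1/2}.$$
By Parseval's identity, $\sum_\theta\pi_T(\theta)^2$ is the average over $x$ of $(\mathbb E_{\pi_T}\chi_x)^2$. So some fixed $x$, necessarily nonzero, has $\mathbb E|\mathbb E_{\pi_T}\chi_x|\le m^{-1/4}$. The risk of the policy for $\ell_x$ is then at least $\frac12-\frac12m^{-1/4}$.

Querying this $x$ a total of $n$ times has risk $\frac12(1-\mathrm{TV}(P_+,P_-))$, where $P_\pm$ is the law of $n$ independent signs with mean $\pm\gamma$. Let $S$ be a sum of $n$ fair signs. Hölder's inequality and $\mathbb ES^4\le3n^2$ give $\mathbb E|S|\ge\sqrt{n/3}$. Computing densities with respect to fair signs,
$$\mathrm{TV}(P_+,P_-)=(1-\gamma^2)^{n/2}\,\mathbb E\big|\sinh(S\operatorname{artanh}\gamma)\big|\ge\sqrt{11/12}\;\gamma\sqrt{n/3}\ge\frac{\gamma\sqrt n}{2}.$$

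Put $s=\sqrt{n\ln m/T}$, so that $\gamma\sqrt n=s/\sqrt{12}$. The upper limit on $T$ gives $m^{-1/4}\le s/14$. The gap in risk is therefore at least $s/(4\sqrt{12})-s/28\ge s/28$. □

### 4.2 The Value of More Rounds

**Theorem 4** *Let $m=2^d$ with $d\ge8$, and let $n\ge2d$. There is a problem with $m$ models and an objective $\ell$ such that $\mathrm{OPT}_n(\ell)\le1/4$, while every $r$-round policy with batch size $b$ and risk at most $1/2$ has*
$$b\ge\frac{n}{2d}\Big((m/2)^{1/r}-1\Big).$$

This is the standard counting bound for batched binary search, with erasures added. It applies even when the objective is known.

**Proof.** Let $\theta$ be uniform on $\{1,\dots,m\}$, and let $\ell(\theta,a)=\mathbb 1\{a\ne\theta\}$. A query $x\in\{1,\dots,m\}$ returns $\mathbb 1\{\theta\le x\}$ with probability $2d/n$, and an erasure otherwise. Binary search needs $d$ unerased answers. By Chebyshev's inequality, $n$ queries supply them except with probability $2/d\le1/4$.

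For an $r$-round policy, fix its internal randomness and the erasure pattern of its $rb$ query slots. Both are independent of $\theta$. If round $j$ has $s_j$ unerased slots, it has at most $s_j+1$ outcomes given the past. The policy thus succeeds for at most $\prod_j(s_j+1)$ values of $\theta$. Averaging over the erasures bounds its success probability by $(1+2db/n)^r/m$, which must be at least $1/2$. □

## 5 CONCLUSIONS

At additive error $\varepsilon$, knowledge of the objective and optimal planning together save at most a factor $O(\varepsilon^{-2}\ln m)$ in labels over BALD. In the worst case, every policy that ignores the objective pays this factor. BatchBALD also attains the optimal exponent in the trade-off between rounds and labels. Soft MOCU has no comparable guarantee, whereas MOCU softened by entropy does.

The results concern risk averaged over a correctly specified prior, and they assume that posteriors and acquisition values are computed exactly. They leave room for large gains from objective-based design when the target error is very small or the model has a great deal of irrelevant entropy. The best dependence on $\delta$ in Theorem 2 remains open.
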